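# How Many Bits Does a Target Need? Optimal Worst-Case Credit Assignment through Invertible Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Target propagation was proposed in part so that layers could learn while exchanging only bits, but its descent guarantee assumes real-valued targets. We determine how many bits this guarantee costs. We consider one layer-local backward pass, for one example, through $M$ layers of width $n$ whose Jacobians are arbitrary invertible matrices of condition number at most $\kappa$. For any given numbers of bits per unit, we find the smallest worst-case angle to the gradient, up to 90 degrees, that a deterministic rule can achieve as $n\to\infty$. It is attained by difference target propagation with regularized inverses, where the regularization decreases from top to bottom. For fixed $\kappa>1$ and every $n\ge2$, guaranteed descent takes $(n-1)(\frac M2\log_2\kappa+O_\kappa(1))$ bits per connection between layers. In wide networks, back-propagation and target propagation with exact inverses both need at least twice as many, to leading order in $M$, under any deterministic rounding. For $n\ge5$, randomized rules also need a number of bits linear in the depth to descend on every instance with probability bounded away from one half.

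## 1 Introduction

Target propagation [9, 1] trains a deep network by telling each layer which activation it should have produced. Lee, Zhang, Fischer and Bengio [10] made the idea practical with their difference correction. They also proved that, with exact inverses and small steps, the update makes an acute angle with the back-propagation update. The cosine of this angle is at least about $1/K$, where $K$ is the condition number of the network above the layer.

One of their motivations was the cost of communication. In one experiment, two layers are joined by a cable that carries binary signals in both directions. Their theorem does not cover such a cable, since a rounded target is no longer an exact inverse image. This leaves two questions. How many bits must travel backwards for the acute angle to survive? And is inverting the layers the best use of those bits?

Later theory has mostly kept the feedback real-valued. Target propagation has been related to Gauss–Newton steps [14, 2] and to trust regions [3], and its decoders have been trained to match transposed Jacobians [5]. Regularized inverses, which lie between the inverse and the transpose, appear in [14, 17]. On the communication side, work on pipeline training gives upper bounds on the accumulation of compression errors, which can grow exponentially with depth [15, 8]. Those bounds concern compressed back-propagation and do not limit other rules. The closest lower bounds we know are the data-rate bounds of control theory [19] and the accumulation of mean-square distortion in networks that compute a known linear function [21]. In our problem each linear map is known to only one layer, and any vector in the correct half-space is an acceptable answer. To our knowledge, no lower bound for arbitrary feedback rules was known in this setting.

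We formulate the problem in section 2.1, give a rule in section 2.2, and prove in section 2.3 that it is optimal among all deterministic rules as the width grows. Section 2.4 bounds what the transpose and the exact inverse can achieve. Section 3 draws the consequences for deep networks and for binary feedback, and treats stochastic feedback. In deep networks with as few bits as possible, the optimal rule behaves like back-propagation in the upper half and like target propagation in the lower half. All proofs are in the Appendix.

## 2 Target Propagation with Finitely Many Bits

### 2.1 Formulating feedback rules

Let $n\ge2$ and $M\ge1$. As in Theorem 1 of [10], consider layers $h_0,\dots,h_M\in\mathbb R^n$ with
$$h_0=W_0x,\qquad h_i=f_i(h_{i-1})=W_i\,s(h_{i-1}),\quad i=1,\dots,M,$$
where $x\neq0$. Let $J_i$ be the Jacobian of $f_i$ and $e_i$ the gradient of the loss with respect to $h_i$, so that $e_{i-1}=J_i^Te_i$.

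Fix $\kappa_1,\dots,\kappa_M\ge1$ and put $K=\kappa_1\cdots\kappa_M$. An *instance* consists of a vector $e_M\ne0$ and invertible matrices $J_i$ of condition number at most $\kappa_i$.

Each activation $h_i$ travels forward along a cable, and a message $m_i$ from an alphabet of size $N_i$ travels back. A *feedback rule* is a collection of arbitrary functions
$$m_M=\Phi_{M+1}(e_M),\qquad m_{i-1}=\Phi_i(m_i,J_i),\qquad u_0=\Phi_0(m_0)\in\mathbb R^n\setminus\{0\}.$$
The lowest layer takes $h_0-\eta u_0$ as its target. Its weight update is a positive multiple of $-u_0x^T$, while back-propagation gives $-e_0x^T$. The angle between the two updates is therefore $\angle(u_0,e_0)$. We call the rule *descending* if $\langle u_0,e_0\rangle>0$ on every instance.

Every instance occurs in a tanh network with squared loss: take $W_0x=0$, $W_i=J_i$ and a suitable label. All activations then vanish. Our lower bounds thus remain true if each layer may also inspect its own weights and activations.

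### 2.2 How to assign a target that survives rounding

Suppose layer $i$ holds a direction $u_i$ known to be within angle $\theta_i$ of $e_i$. If $\theta_i=0$, then $J_i^Tu_i$ is parallel to $e_{i-1}$. If the layer only knows that the angle is acute, then $J_i^{-1}u_i$ preserves that fact. Between these extremes we use the decoder $g_i(h)=G_ih$ with
$$G_i=\big(J_i^TJ_i+\sigma_{\min}(J_i)^2\cot^2\theta_i\;I\big)^{-1}J_i^T, \tag{1}$$
where $\sigma_{\min}$ is the smallest singular value. This is a regularized inverse as in [14, 17]; our contribution is the choice of the regularization and its optimality. For the target $\hat h_i=h_i-\eta u_i$, the difference formula of [10] gives
$$\hat h_{i-1}=h_{i-1}+g_i(\hat h_i)-g_i(h_i)=h_{i-1}-\eta G_iu_i .$$

The direction $G_iu_i$ must then be rounded. A *$\rho$-net* is a finite set of unit vectors that comes within angle $\rho$ of every direction. Put $F_\kappa(\theta)=\arctan(\kappa\tan\theta)$ for $0\le\theta<\pi/2$, and $F_\kappa(\theta)=\pi/2$ for $\theta\ge\pi/2$. Given $\rho_0,\dots,\rho_M\in(0,\pi/2)$, define
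$$\theta_M=\rho_M,\qquad \theta_{i-1}=F_{\kappa_i}(\theta_i)+\rho_{i-1}. \tag{2}$$
If some $\theta_i$ reaches $\pi/2$, then all $\theta_j$ with $j<i$ exceed $\pi/2$.

> **Algorithm 1.** Difference target propagation with rounded targets
>
> Let $q_i$ round a direction to a nearest point of a $\rho_i$-net.
>
> 1. Set $u_M\leftarrow q_M(e_M)$.
> 2. For $i=M$ down to $1$, set $u_{i-1}\leftarrow q_{i-1}(G_iu_i)$, with $G_i$ given by (1) and (2).
> 3. Give each layer $i$ the target $h_i-\eta u_i$.

**Theorem 1.** *If $\theta_1<\pi/2$, then Algorithm 1 satisfies $\angle(u_i,e_i)\le\theta_i$ for every $i$ and every instance.*

### 2.3 No deterministic rule does better in wide networks

For fixed $\rho$ there are $\rho$-nets with $(\sin\rho)^{-n}2^{o(n)}$ points [16]. So $R$ bits per unit allow a rounding angle close to $\arcsin2^{-R}$. A general rule has much more freedom than Algorithm 1. It may send a few coordinates very precisely, or a hash, or information about its Jacobian. The next theorem shows that none of this helps.

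**Theorem 2.** *Fix $M$, the bounds $\kappa_i$, and rates $R_0,\dots,R_M>0$. Define $\theta_0$ by (2) with $\rho_i=\arcsin2^{-R_i}$, and consider all feedback rules with $N_i\le2^{R_in}$.*

*(a) If $\theta_0\le\pi/2$, then*
$$\lim_{n\to\infty}\ \inf_{\text{rules}}\ \sup_{\text{instances}}\ \angle(u_0,e_0)=\theta_0 .$$

*(b) If $\theta_0>\pi/2$, then for all large $n$ every such rule has an instance with $\langle u_0,e_0\rangle<0$.*

The proof follows the convex cone generated by the gradients that are consistent with a message. This cone may have any shape. We assign it a radius through the volume of its smallest section. A suitable Jacobian turns radius $\theta$ into $F_\kappa(\theta)$. The main step shows that composing the Jacobian with an arbitrary rotation then forces some outgoing message to add almost $\rho$ to the radius.

### 2.4 The transpose and the exact inverse

Let $q_i$ now be an arbitrary map from nonzero vectors to a set of $N_i$ nonzero vectors, and let $u_M=q_M(e_M)$. *Rounded back-propagation* sets $u_{i-1}=q_{i-1}(J_i^Tu_i)$. *Rounded target propagation* sets $u_{i-1}=q_{i-1}(J_i^{-1}u_i)$.

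Write $\mu_n(\varphi)$ for the fraction of the unit sphere of $\mathbb R^n$ within angle $\varphi$ of a given point. For fixed $\varphi\in(0,\pi/2]$ we have $\mu_n(\varphi)^{1/n}\to\sin\varphi$.

**Theorem 3.** *Let $n\ge3$ and $\varphi_*=2\arctan(1/K)$. If rounded back-propagation is descending, then $N_M\ge1/(2\mu_n(\varphi_*))$. If rounded target propagation is descending, the same bound holds for $N_0$. For fixed $K$ and $n\to\infty$, each method therefore needs at least*
$$\log_2\frac{K+1/K}{2}-o(1)$$
*bits per unit on one of its cables.*

The two methods are limited at opposite ends: back-propagation needs its precision at the top, and target propagation at the bottom.

## 3 Consequences

### 3.1 Deep networks with deterministic feedback

The first bound below holds at every width and is a tradeoff between any two cables.

**Theorem 4.** *Let $n\ge2$.*

*(a) Every descending rule satisfies $N_jN_k\ge(\kappa_{j+1}\cdots\kappa_k)^{n-1}$ for all $0\le j<k\le M$.*

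*(b) Suppose $\kappa_i=\kappa>1$ for all $i$. Let $N^*$ be the smallest $N$ for which some descending rule has all $N_i\le N$. Then*
$$\frac M2\log_2\kappa\ \le\ \frac{\log_2N^*}{n-1}\ \le\ \frac M2\log_2\kappa+\log_2\frac{\kappa}{\kappa-1}+3 .$$

*(c) In the setting of (b), the limit $R^*=\lim_{n\to\infty}\frac1n\log_2N^*$ exists. For fixed $\kappa$ and $M\to\infty$,*
$$R^*=\frac M2\log_2\kappa+\log_2\frac\kappa{\kappa-1}+o(1).$$

By Theorem 3, the transpose and the inverse need more than $M\log_2\kappa-1$ bits per unit in the wide limit. To leading order this is twice $R^*$. For example, take $\kappa=2$ and eight bits per unit. Recursion (2) gives $\theta_0<\pi/2$ up to $M=14$, while neither classical method is descending beyond $M=8$ in wide networks.

The recursion explains the saving. At the rate $R^*$ we have $\theta_0=\pi/2$, and reading (2) backwards gives $\kappa\tan\theta_i\tan\theta_{M+1-i}=1$. Also, $\tan\theta_i$ grows by a factor of at least $\kappa$ at each step down. Thus (1) is close to a multiple of $J_i^T$ well above the middle layer, and close to $J_i^{-1}$ well below it. Each method has to cross only half of the network.

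The saving applies to descent, and the guaranteed angle is close to 90 degrees, as it is in [10]. With about one more bit per unit, Algorithm 1 gives $\cot\theta_0>K^{-1/2}$; see (7) with $\gamma=1/2$. An angle bounded away from 90 degrees requires $\log_2K-O(1)$ bits per unit from any deterministic rule in the wide limit, because $\tan\theta_0\ge K\tan\rho_M$.

### 3.2 Wide networks with one bit per unit

For one layer between two cables, the condition $\theta_0<\pi/2$ reads
$$(4^{R_0}-1)(4^{R_1}-1)>\kappa_1^2 .$$
With one bit per unit, descent can therefore be guaranteed in wide networks when $\kappa_1<3$, and cannot when $\kappa_1>3$.

Each one-bit cable adds 30 degrees in (2). Three such cables rule out a guarantee as soon as some $\kappa_i>1$, and four rule it out even for orthogonal layers. More generally, when all $\kappa_i=1$ the threshold rate is $-\log_2\sin\frac{\pi}{2(M+1)}$, which is only logarithmic in the depth.

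### 3.3 Stochastic feedback

A *randomized rule* is one whose functions also depend, jointly measurably, on a random seed. The seed is shared by all layers and is independent of the instance. This includes stochastic rounding and stochastic binary feedback units.

**Theorem 5.** *There is an absolute constant $c$ with the following property. Let $n\ge5$. For every randomized rule with $N_0,N_M\le N$, there is an instance on which*
$$\Pr\big[\langle u_0,e_0\rangle>0\big]\le\frac12+c\left(\frac{n^2N^{4/(n-2)}}{K}\right)^{1/4}.$$

Any fixed advantage over a coin toss thus requires
$$\frac{\log_2N}{n-2}\ge\frac14\log_2K-\frac12\log_2n-O(1).$$
For $K=\kappa^M$ with $\kappa>1$, this is again linear in the depth. The theorem does not exclude descent in expectation.

## 4 Conclusion

For deterministic layer-local feedback through wide invertible layers, recursion (2) is the exact worst-case tradeoff between bits, depth, conditioning and angle. Difference target propagation attains it when the regularization of its decoders depends on the layer. In deep networks it then guarantees descent with about half the bits that the transpose or the exact inverse requires.

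These results concern a single backward pass on a worst-case instance. They do not address typical networks, discrete forward maps, or rules that keep memory between training steps. Algorithm 1 also uses local Jacobians and nets of exponential size. For randomized rules, we leave open the gap between the constant $1/4$ of Theorem 5 and the constant $1/2$ of Theorem 4.

# Appendix

## A Proof of Theorem 1

The following lemma is a relative of Wielandt's inequality [11], in which the same matrix acts on both vectors.

**Lemma 1.** *Let $J$ have condition number at most $\kappa$, let $0<\theta<\pi/2$, and let $G=(J^TJ+\sigma_{\min}(J)^2\cot^2\theta\,I)^{-1}J^T$. If $\angle(u,e)\le\theta$, then $\angle(Gu,J^Te)\le F_\kappa(\theta)$.*

*Proof.* Put $c=\cos\theta$, $s=\sin\theta$ and $r=(c^2+\kappa^2s^2)^{1/2}$, so that $\cos F_\kappa(\theta)=c/r$. By scaling and the singular value decomposition, we may assume that $|u|=|e|=1$ and that $J$ is diagonal with entries in $[1,\kappa]$. After multiplying $G$ by a positive constant, its diagonal entry at a singular value $\sigma$ is $g=\sigma/w$, where $w=c^2+s^2\sigma^2$. Consider
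$$H(\sigma)=\begin{pmatrix}c(\kappa^2-\sigma^2)&r^2\sigma g-\kappa^2\\ r^2\sigma g-\kappa^2&c(\kappa^2-r^2g^2)\end{pmatrix}.$$
Using $c^2(\kappa^2-\sigma^2)+r^2\sigma^2=\kappa^2w$, we get
$$\det H(\sigma)=\kappa^2\big(-r^2wg^2+2r^2\sigma g-s^2\kappa^2-c^2\sigma^2\big)=\frac{\kappa^2c^2s^2(\sigma^2-1)(\kappa^2-\sigma^2)}{w}\ge0 .$$
For $\sigma<\kappa$ the upper left entry is positive. For $\sigma=\kappa$ the only entry that can be nonzero is the lower right one, $c\kappa^2(1-r^{-2})\ge0$. So $H(\sigma)$ is positive semidefinite.

For each coordinate, evaluate the corresponding quadratic form at the pair of entries of $e$ and $u$. Summing gives
$$2c\kappa^2-c|Je|^2-cr^2|Gu|^2+2r^2\langle Je,Gu\rangle-2\kappa^2\langle e,u\rangle\ge0 .$$
Since $\langle e,u\rangle\ge c$, it follows that
$$2r^2\langle Je,Gu\rangle\ge c\big(|Je|^2+r^2|Gu|^2\big)\ge2cr\,|Je|\,|Gu| .\qquad\square$$

Rounding gives $\angle(u_M,e_M)\le\rho_M$. If $\angle(u_i,e_i)\le\theta_i<\pi/2$, then Lemma 1 and the triangle inequality give $\angle(u_{i-1},e_{i-1})\le F_{\kappa_i}(\theta_i)+\rho_{i-1}$. Theorem 1 follows by induction. $\square$

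## B Proof of Theorem 2

Put $d=n-1$ and let $\omega_d$ be the volume of the unit ball of $\mathbb R^d$. The volume radius of $Z\subset\mathbb R^d$ is $\operatorname{vr}(Z)=(\operatorname{vol}Z/\omega_d)^{1/d}$. For a cone $C$, let $\mu(C)$ be the fraction of the unit sphere it contains, and let $C^*=\{w:\langle w,x\rangle\ge0\text{ for all }x\in C\}$. Random orthogonal matrices are Haar distributed.

We use three published results.

* **Blaschke–Santaló inequality** [18]. If a convex body $Z$ has centroid $0$, then its polar satisfies $\operatorname{vr}(Z)\operatorname{vr}(Z^\circ)\le1$.
* **Fathi's inequality** [6, Theorem 1.1]. If $\nu_1,\nu_2$ are probability measures on $\mathbb R^d$ and $\nu_1$ has mean zero, then $W_2(\nu_1,\nu_2)^2\le2\operatorname{Ent}(\nu_1)+2\operatorname{Ent}(\nu_2)$. Here $W_2$ is the quadratic Wasserstein distance and $\operatorname{Ent}$ is entropy relative to the standard Gaussian.
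* **Brenier–McCann theorem** [13], [20, Chapters 2 and 4]. The optimal quadratic coupling of the uniform measures on compact sets $Z,S$ of positive volume is given by the gradient of a convex function $\psi$. Its Alexandrov Hessian satisfies $\det D^2\psi=\operatorname{vol}S/\operatorname{vol}Z$ almost everywhere on $Z$. Moreover, every convex $\Psi$ satisfies $\operatorname{vol}\nabla\Psi(B)\ge\int_B\det D^2\Psi$ for each Borel set $B$ on which it is differentiable.

### B.1 The radius of a cone

Call a closed convex cone $C\subset\mathbb R^n$ *proper* if it has interior points and contains no line. For a unit vector $v$ in the interior of $C^*$, the section $Z_v=\{y\perp v:v+y\in C\}$ is a convex body. Define the *radius* $r(C)\in(0,\pi/2)$ by
$$\tan r(C)=\min_v\operatorname{vr}(Z_v),$$
and call a minimizing $v$ an *axis* of $C$.

**Lemma 2.** *Let $C$ be proper.*

*(i) An axis exists, and $v$ is an axis if and only if $Z_v$ has centroid $0$.*

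*(ii) If $v$ is an axis and $A_\kappa=vv^T+\kappa(I-vv^T)$, then $v$ is an axis of $A_\kappa C$ and $r(A_\kappa C)=F_\kappa(r(C))$.*

*(iii) $\mu(C)\le\mu_n(r(C))$ and $\mu(C^*)\le\mu_n(\pi/2-r(C))$.*

*Proof.* (i) We use the Koszul–Vinberg function $\Omega(v)=\int_C\exp(-\langle v,x\rangle)\,dx$. It is convex and, by Fatou's lemma, lower semicontinuous. It is smooth on the interior of $C^*$ and infinite elsewhere. Being homogeneous of degree $-n$, it attains its minimum over the unit ball at a unit vector. For unit $v$ in the interior of $C^*$, the substitution $x=t(v+y)$ gives
$$\Omega(v)=d!\operatorname{vol}Z_v,\qquad-\nabla\Omega(v)=(d+1)!\int_{Z_v}(v+y)\,dy .$$
By convexity, $v$ is a minimizer exactly when $-\nabla\Omega(v)$ is a nonnegative multiple of $v$. This says that $Z_v$ has centroid $0$.

(ii) The section of $A_\kappa C$ at $v$ is $\kappa Z_v$, which has centroid $0$.

(iii) In the chart $y\mapsto(v+y)/|v+y|$, spherical measure has density proportional to $(1+|y|^2)^{-n/2}$. This decreases with $|y|$, so
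$$\text{a set of volume radius }\tan\varphi\text{ has spherical measure at most }\mu_n(\varphi). \tag{3}$$
This gives the first bound. An axis $v$ is interior to $C$, and the section of $C^*$ at $v$ is $-Z_v^\circ$. The Blaschke–Santaló inequality and (3) give the second bound. $\square$

### B.2 Rotations add to the radius

The next lemma says that, in high dimension, a cone containing many rotated copies of $C$ is nearly as large as it would have to be if $C$ were circular. It is related to the spherical Santaló inequality of [7], which covers containment in a half-space. The last step of the proof adapts McCann's transport proof of the Brunn–Minkowski inequality [13].

**Lemma 3.** *Let $\theta,\rho,\varphi\in(0,\pi/2)$ with $\varphi<\theta+\rho$. There is $n_0=n_0(\theta,\rho,\varphi)$ such that, for $n\ge n_0$ and all proper cones $C,D\subset\mathbb R^n$,*
$$r(C)\ge\theta\quad\text{and}\quad\Pr_Q[QC\subset D]\ge\mu_n(\rho)\qquad\text{imply}\qquad r(D)\ge\varphi .$$

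*Proof.* Decreasing $\theta$ and $\rho$ weakens the hypotheses, so assume $\varphi<\theta+\rho<\pi/2$. Put $t=\tan\theta$ and $p=\tan\rho$. Then $tp<1$ and $\tan\varphi<(t+p)/(1-tp)$. Fix $\lambda\in(0,1)$ such that $s=\lambda tp$ satisfies
$$\tan\varphi<\frac{t+p}{1-s}.$$

*Step 1: a finite list of coefficients.* Say that a pair $(\xi,\zeta)$ of nonnegative numbers *fits* $c\ge1$ if
$$\frac\xi c\Big(1-\frac s{c+1}\Big)\le\zeta\le1+\frac{\xi s}{c+1}. \tag{4}$$
Let $c_0=(1+\lambda p^2)^{1/2}$. We claim that there is a finite list of pairs, each with $\xi t+\zeta p>\tan\varphi$, such that every $c\ge c_0$ is fitted by one of them.

The pairs that fit $c$ form a triangle with vertices $(0,0)$, $(0,1)$ and $\frac1{1-s}\big(c,\,1-\frac s{c+1}\big)$. At the third vertex,
$$\xi t+\zeta p=\frac{ct+p-ps/(c+1)}{1-s}\ge\frac{t+p}{1-s},$$
because $c\ge c_0$ gives $(c^2-1)t\ge ps$. Hence some interior point of the triangle has $\xi t+\zeta p>\tan\varphi$, and this point also fits all values close to $c$. By compactness, finitely many pairs handle $[c_0,c_1]$, where $c_1=\max(c_0,\tan\varphi/t)$. The pair $(c_1,1)$ handles all $c\ge c_1$. The list does not depend on $n$.

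*Step 2: rotations in a chart.* Choose coordinates $\mathbb R\oplus\mathbb R^d$ in which $w=(1,0)$ is an axis of $D$, and let $Z'$ be the corresponding section. For $a\in\mathbb R^d$ put $c=(1+|a|^2)^{1/2}$ and
$$T_a=\begin{pmatrix}1/c&-a^T/c\\ a/c&I-\dfrac{aa^T}{c(c+1)}\end{pmatrix}.$$
This is an orthogonal matrix that takes $w$ to $(1,a)/c$.

Let $v$ be an axis of $C$. If $QC\subset D$, then $\langle Qv,w\rangle>0$. Every $Q$ with $\langle Qv,w\rangle>0$ is uniquely of the form $T_aU$ with $U$ orthogonal and $Uv=w$. Here $a$ is determined by the uniformly distributed vector $Qv$. Haar measure is right invariant under the stabilizer of $v$, so the conditional law of $U$ does not depend on $a$. By Fubini's theorem there is a $U$ for which the closed set
$$S=\{a:T_aUC\subset D\}$$
has spherical measure at least $\mu_n(\rho)$ in the chart. By (3), $\operatorname{vr}(S)\ge p$.

Let $Z$ be the section of $UC$ at $w$. It has centroid $0$ and $\operatorname{vr}(Z)\ge t$. For $x\in Z$ and $a\in S$ we have $T_a(1,x)\in D\setminus\{0\}$. Writing $\sigma=\langle a,x\rangle$ and $q=\sigma/(c+1)$, this means
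$$\sigma<1,\qquad y:=\frac{cx+(1-q)a}{1-\sigma}\in Z'. \tag{5}$$
Taking $x=0$ shows that $S\subset Z'$, so $S$ is compact. Also $0\in Z'$.

Suppose that $\sigma\ge s$ and that $(\xi,\zeta)$ fits $c$. We have
$$\xi x+\zeta a=\frac{\xi(1-\sigma)}c\,y+\Big(\zeta-\frac{\xi(1-q)}c\Big)a .$$
Since $q\ge s/(c+1)$, (4) shows that both coefficients are nonnegative and that their sum $\zeta-\xi q$ is at most $1$. By convexity,
$$\xi x+\zeta a\in Z'. \tag{6}$$

*Step 3: a coupling with large inner products.* Shrink $Z$ about the origin and intersect $S$ with a ball, so that $\operatorname{vr}(Z)=t$ and $\operatorname{vr}(S)=p$. Let $X$ be uniform on $Z$, and let $Y=\nabla\psi(X)$ be the optimally coupled uniform point of $S$. For $b>0$, the pair $(bX,Y)$ is also optimally coupled. When Fathi's inequality is applied to this pair, the second moments cancel and leave
$$b\,\mathbb E\langle X,Y\rangle\ge d\ln\frac{b\,\omega_d^{2/d}\,tp}{2\pi}.$$
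Choose $b$ so that the logarithm equals $1$. By Stirling's formula,
$$\mathbb E\langle X,Y\rangle\ge\frac{d\,\omega_d^{2/d}}{2\pi\mathrm e}\,tp=(1-o(1))\,tp .$$
Since $\langle X,Y\rangle<1$ by (5), we get $\Pr[\langle X,Y\rangle\ge s]\ge(1-\lambda-o(1))tp$. Comparing volumes gives $\Pr[|Y|^2<\lambda p^2]\le\lambda^{d/2}$.

So for large $n$, with probability at least $(1-\lambda)tp/2$, the pair $(x,a)=(X,Y)$ has $\sigma\ge s$ and $c\ge c_0$. By Step 1 and (6), there are a listed pair $(\xi,\zeta)$ and a Borel set $B\subset Z$ of differentiability points of $\psi$ such that
$$\xi x+\zeta\nabla\psi(x)\in Z'\ \text{ for all }x\in B,\qquad\operatorname{vol}B\ge\varepsilon\operatorname{vol}Z .$$
Here $\varepsilon>0$ depends only on $\theta,\rho,\varphi$.

*Step 4: the volume.* Let $\Psi(x)=\xi|x|^2/2+\zeta\psi(x)$. Minkowski's determinant inequality gives $(\det D^2\Psi)^{1/d}\ge\xi+\zeta p/t$ almost everywhere on $Z$. Since $\nabla\Psi(B)\subset Z'$,
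$$\tan r(D)=\operatorname{vr}(Z')\ge\varepsilon^{1/d}(\xi t+\zeta p).$$
The list is finite, so for large $n$ this exceeds $\tan\varphi$ whichever pair was selected. $\square$

### B.3 Following the cones down the network

Call a rule *safe* if $\langle u_0,e_0\rangle\ge0$ on all instances. Let $C_i(m)$ be the closed convex cone generated by the vectors $e_i$ that occur together with $m_i=m$. For each $i$ these cones cover $\mathbb R^n$. The pair $(e_i,m_i)$ does not depend on $J_i$, so every admissible $J$ satisfies
$$J^TC_i(m)\subset C_{i-1}(\Phi_i(m,J)).$$

For a safe rule and $i\ge1$, no $C_i(m)$ contains a line. Indeed, suppose that $\pm e\in C_i(m)$ with $|e|=1$. Take $J_i^T=Q$ orthogonal and all lower Jacobians equal to $I$. Safety forces $Qe$ to be orthogonal to one of the $N_0$ possible outputs. This holds for every $Q$, but finitely many hyperplanes cannot cover the sphere. If the worst-case angle of the rule is below $\pi/2$, then the cones $C_0(m)$ contain no line either.

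**Claim.** *Let $i\ge1$ and $0<\varphi<\min(\theta_i,\pi/2)$. For large $n$, every safe rule with the given rates has a proper cone $C_i(m)$ of radius at least $\varphi$. The same holds for $i=0$ among rules with worst-case angle below $\pi/2$.*

For $i=M$, some cone has $\mu(C_M(m))\ge2^{-R_Mn}$. This is at least $\mu_n(\varphi)$ for large $n$, and Lemma 2(iii) applies.

Assume the claim for $i\ge1$, and let $\varphi<\min(\theta_{i-1},\pi/2)$. By continuity, choose positive $\varphi'<\min(\theta_i,\pi/2)$ and $\rho<\rho_{i-1}$ with $\varphi<F_{\kappa_i}(\varphi')+\rho$. Take $C=C_i(m)$ of radius at least $\varphi'$, and let $A=A_{\kappa_i}$ be the stretch of Lemma 2(ii). For every orthogonal $Q$, the choice $J_i^T=QA$ is admissible, so $QAC$ lies in one of the cones at level $i-1$. One of these cones, $D$, therefore satisfies
$$\Pr_Q[QAC\subset D]\ge2^{-R_{i-1}n}\ge\mu_n(\rho)$$
for large $n$. These events are closed, so no measurability of the rule is needed. The cone $D$ has interior points and is thus proper. Lemma 3 gives $r(D)\ge\varphi$, which proves the claim.

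*Part (a).* If a rule has worst-case angle $\alpha<\pi/2$, then each $C_0(m)$ lies within angle $\alpha$ of $\Phi_0(m)$. When proper, it has radius at most $\alpha$. The claim for $i=0$ gives the lower bound. For the upper bound, apply Theorem 1 with angles slightly larger than the $\rho_i$. Nets of the allowed sizes exist for large $n$ [16], and (2) is continuous in the $\rho_i$.

*Part (b).* Choose $\varphi<\min(\theta_1,\pi/2)$ with $\pi/2-F_{\kappa_1}(\varphi)<\rho_0$. For large $n$, a safe rule would have a cone $C=C_1(m)$ of radius at least $\varphi$. Let $A=A_{\kappa_1}$. For every orthogonal $Q$, one of the $N_0$ outputs $u$ satisfies $Q^Tu\in(AC)^*$. A union bound and Lemma 2 give
$$1\le2^{R_0n}\,\mu_n\big(\pi/2-F_{\kappa_1}(\varphi)\big).$$
The right side tends to zero, so no safe rule exists for large $n$. $\square$

## C Proof of Theorem 3

Let $\ell(x,u)\in[0,\pi/2]$ be the angle between the lines spanned by $x$ and $u$. Put
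$$E_\kappa(\varphi)=\min\{\pi/2,\ 2\arctan(\kappa\tan(\varphi/2))\}.$$
Applying $E_{\kappa_1},\dots,E_{\kappa_M}$ in any order takes $\varphi_*$ to $\pi/2$. The next lemma uses the extremal configuration of Wielandt's inequality [11].

**Lemma 4.** *Let $n\ge3$, and let $x,u,y,y'$ be nonzero vectors with $\ell(x,u)\ge\varphi>0$. There is a matrix $B$ of condition number at most $\kappa$ with $Bu=y$ and $\ell(Bx,y')\ge E_\kappa(\varphi)$.*

*Proof.* Changing the signs of $x$ and $y'$, assume that $\angle(x,u)$ and $\delta=\angle(y,y')$ are at most $\pi/2$. Stretch the orthogonal complement of the bisector of $x$ and $u$ by a factor in $[1,\kappa]$, chosen so that their angle becomes $\varphi'=E_\kappa(\angle(x,u))$. Then apply a multiple of an orthogonal map that takes the image of $u$ to $y$.

By composing with orthogonal maps that fix $y$, we can give $Bx$ any direction at angle $\varphi'$ from $y$. These directions form a connected set, and their angles with $y'$ include $|\delta-\varphi'|$ and $\delta+\varphi'$. One of them therefore makes the angle $\min(\delta+\varphi',\pi/2)\ge\varphi'$ with $y'$. $\square$

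*Back-propagation.* If $2N_M\mu_n(\varphi_*)<1$, some $e_M$ has $\ell(e_M,u)\ge\varphi_*$ for every value $u$ of $q_M$. For $i=M,\dots,1$, apply Lemma 4 to $(e_i,u_i,u_i,q_{i-1}(u_i))$ and take $J_i^T=B$. Then $u_{i-1}=q_{i-1}(u_i)$, and we end with $\ell(e_0,u_0)=\pi/2$.

*Target propagation.* If $2N_0\mu_n(\varphi_*)<1$, there is $y_0$ such that $u_0=q_0(y_0)$ satisfies $\ell(u_0,y_0)\ge\varphi_*$. Fix any $e_M\neq0$ and put $y_M=e_M$. Working downwards, define $u_i=q_i(y_i)$ for $i\ge1$ and $y_{i-1}=u_i$ for $i\ge2$. The rule sends exactly these vectors $u_i$ whenever $J_iy_{i-1}=u_i$ for all $i$.

Put $z_0=u_0$. For $i=1,\dots,M$, apply Lemma 4 to $(z_{i-1},y_{i-1},u_i,y_i)$, take $J_i=B$, and set $z_i=J_iz_{i-1}$. We end with $z_M\perp e_M$, so $\langle u_0,e_0\rangle=\langle z_M,e_M\rangle=0$.

In both cases the rule is not descending. The stated rate follows from $\sin\varphi_*=2/(K+1/K)$. $\square$

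## D Proof of Theorem 4

*Part (a).* Put $\Lambda=\kappa_{j+1}\cdots\kappa_k$. Some cone $C=C_k(m)$ has $\mu(C)\ge1/N_k$, and it is proper by B.3. Using stretches about an axis of $C$, take $J_i^T=A_{\kappa_i}$ for $j+1<i\le k$, take $J_{j+1}^T=QA_{\kappa_{j+1}}$, and take $J_i=I$ for $i\le j$.

The output is then a function of $m_j$, so it takes at most $N_j$ values. For every $Q$, one of these values $u$ has $Q^Tu\in(A_\Lambda C)^*$. Hence $\mu((A_\Lambda C)^*)\ge1/N_j$. The density in (3) is at most $1/\omega_d$, so $\mu_n(\varphi)\le\tan^d\varphi$. Lemma 2 now gives
$$\frac1{N_jN_k}\le\big(\tan r(C)\big)^d\,\big(\Lambda\tan r(C)\big)^{-d}=\Lambda^{-d}.$$

*Part (b).* The lower bound is (a) with $j=0$ and $k=M$. For the upper bound, let all $\rho_i$ equal $\rho$, where
$$p=\tan\rho=\gamma\,(1-1/\kappa)\,\kappa^{-M/2}$$
and $\gamma>0$. Define $(x_0,y_0)=(1,0)$ and
$$x_{k+1}=x_k-\kappa p\,y_k,\qquad y_{k+1}=p\,x_k+\kappa y_k .$$
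Each step multiplies $y$ by $\kappa$ and then, up to scale, rotates by $\rho$. So $\theta_0<\pi/2$ exactly when $x_1,\dots,x_{M+1}>0$, and in that case $\tan\theta_0=y_{M+1}/x_{M+1}$.

Suppose $k\le M$ and $x_0,\dots,x_k>0$. For $l\le k+1$ we then have $x_l\le1$ and $0\le y_l\le p(\kappa^l-1)/(\kappa-1)$. Therefore
$$x_{k+1}=1-\kappa p\sum_{l=1}^ky_l>1-\frac{p^2\kappa^{M+2}}{(\kappa-1)^2}=1-\gamma^2 .$$
For $\gamma\le1$, induction gives $\theta_0<\pi/2$ and
$$\cot\theta_0>\frac{1-\gamma^2}{\gamma}\,\kappa^{-M/2}. \tag{7}$$

Take $\gamma=1$. A maximal $\rho$-separated set is a $\rho$-net with at most $1/\mu_n(\rho/2)$ points. The inequality $\sin(\lambda x)\ge\lambda\sin x$, for $\lambda\in[0,1]$ and $x\in[0,\pi]$, gives $\mu_n(\lambda\pi)\ge\lambda^d$. Since $p\le1$, we have $\rho\ge\pi p/4$. The net thus has at most $(2\pi/\rho)^d\le(8/p)^d$ points, and Theorem 1 gives the upper bound.

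*Part (c).* The angle $\theta_0$ is continuous and strictly increasing in $\rho$, and it equals $\pi/2$ at a unique $\rho^*$. By Theorem 2, $R^*$ exists and equals $-\log_2\sin\rho^*$.

Fix $\gamma>1$ and let $M\to\infty$. The linear recursion has eigenvalues $1+z$ and $\kappa-z$, where $z$ is the smaller root of $z(\kappa-1-z)=\kappa p^2$. Thus $z\sim\gamma^2(\kappa-1)\kappa^{-M-1}$. From $x_0=x_1=1$ we get
$$x_{M+1}=\frac{(\kappa-1-z)(1+z)^{M+1}-z(\kappa-z)^{M+1}}{\kappa-1-2z}\longrightarrow1-\gamma^2<0 .$$
Together with (b), this shows that $\tan\rho^*=(1+o(1))(1-1/\kappa)\kappa^{-M/2}$, which is the claim. $\square$

## E Proof of Theorem 5

It suffices to find a distribution of instances under which every measurable deterministic rule obeys the bound; we then average over the seed. We normalize all outputs to unit length.

Put $d=n-1$, $j=\lfloor d/2\rfloor$ and $h=d-j$. Then $h\ge j\ge2$ and $n\le3j$. Set
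$$b=N^{1/j},\quad\varepsilon=\Big(\frac{n^2b^2}K\Big)^{1/4},\quad T=\frac{2nb}\varepsilon,\quad\sigma=\frac\varepsilon T,\quad\delta=\frac\varepsilon{3b},\quad\Lambda=\frac K9 .$$
Since $b^2\le N^{4/(n-2)}$, it is enough to bound the success probability by $\frac12+O(\varepsilon)$ with an absolute constant. We may assume $\varepsilon<1$, so that $\Lambda>1$ and $\sigma<1$.

*The instances.* Draw independently a uniform point $X$ of the unit ball of $\mathbb R^d$, a uniform $j$-dimensional subspace $V\subset\mathbb R^d$, and a random orthogonal $n\times n$ matrix $Q$. Given these, draw $\tau$ uniformly from the sphere of radius $\sigma$ in $V$. Regard $V$ also as a subspace of $\mathbb R\oplus\mathbb R^d$, and let $P$ be the orthogonal projection onto it. Put
$$e_M=(1,X),\qquad Y=PX-\tau,\qquad B(x_0,x)=\big(x_0,\ (I-P)x+\Lambda(Px-x_0Y)\big).$$
The map $B$ is a shear followed by a stretch of $V$ by $\Lambda$. Since $|Y|\le2$, the shear and its inverse have norm at most $3$. So $B$ has condition number at most $K$.

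Write the polar decomposition $QB=UH$, and let $a_i=\log\kappa_i/\log K$. Take $J_1^T=UH^{a_1}$ and $J_i^T=H^{a_i}$ for $i>1$. This is an instance, and
$$e_0=Q\big(1,\ (I-P)X+\Lambda\tau\big).$$
The vector $u'=Q^Tu_0$ is a function of $(m_M,V,Y,Q)$. Since $|(1,(I-P)X)|<2$, success implies
$$\langle u',\tau\rangle>-2/\Lambda. \tag{8}$$

*The top message says little about $\tau$.* This step uses the Fourier averaging behind the classical projection theorems [12]. Let $p_m$ be the density of $X$ restricted to the event $m_M=m$, and let $p_m^V$ be its marginal on $V$. Then $\sum_m\|p_m\|_1=1$ and $\sum_m\|p_m\|_2^2=1/\omega_d$.

Given $(V,\tau,Q)$, the pair $(m_M,Y)$ has density $p_m^V(y+\tau)$. Consider a modified experiment in which $Y=PX$ and $u'$ is computed by the same function. The total variation distance between the two laws of $(m_M,V,Y,Q,\tau)$ is at most
$$\Delta=\mathbb E\sum_m\|p_m^V(\cdot+\tau)-p_m^V\|_1 .$$

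Use the Fourier transform with kernel $\exp(-2\pi\mathrm i\langle x,\xi\rangle)$. Fix a Schwartz function $\chi$ on $\mathbb R$ with $0\le\hat\chi\le1$ and $\hat\chi=1$ on $[-1,1]$. Write $p_m^V=k_m+r_m$, where
$$k_m(y)=\int p_m^V(y-t\tau/\sigma)\,T\chi(Tt)\,dt .$$
Translation by $\tau$ changes $k_m$ by at most $\sigma T\|\chi'\|_1\|p_m\|_1$ in $L^1$. The transform of $p_m^V$ is the restriction of $\hat p_m$ to $V$, so
$$\|r_m\|_2^2\le\int_{\xi\in V,\,|\xi|>T}|\hat p_m(\xi)|^2\,d\xi .$$
Averaging over $V$ in polar coordinates and using Plancherel's theorem gives
$$\mathbb E\sum_m\|r_m\|_2^2\le\frac{j\omega_j}{d\omega_d}\sum_m\int_{|\xi|>T}|\xi|^{-h}|\hat p_m(\xi)|^2\,d\xi\le\frac{\omega_j}{\omega_d^2}\,T^{-h}.$$

The differences in $\Delta$ are supported in the ball of radius $2$ in $V$. Apply Cauchy–Schwarz over this ball, over the at most $N$ messages, and over $(V,\tau)$. This gives
$$\Delta\le\sigma T\|\chi'\|_1+2\,\frac{\omega_j}{\omega_d}\big(N2^jT^{-h}\big)^{1/2}.$$
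Since $\omega_{k-1}/\omega_k\le\sqrt k$, we have $\omega_j/\omega_d\le d^{h/2}$. The second term is then at most $2(N(2d/T)^h)^{1/2}\le2\varepsilon^{h/2}\le2\varepsilon$. Thus $\Delta=O(\varepsilon)$.

*The modified experiment.* For a fixed unit vector $u$, the projection estimate [4, Lemma 2.2] gives $\Pr[|PQ^Tu|^2\le\beta j/n]\le(\mathrm e\beta)^{j/2}$ for $0<\beta<1$. Hence $\Pr[|PQ^Tu|<\delta]\le(3\delta)^j$. Except with probability $N(3\delta)^j\le\varepsilon$, every possible output therefore has $|PQ^Tu|\ge\delta$.

In the modified experiment, $\tau$ is uniform on its sphere given $(m_M,V,Y,Q)$. So $\langle u',\tau\rangle$ is conditionally symmetric. One coordinate of a uniform unit vector in $\mathbb R^j$ lies in $[-t,t]$ with probability $O(t\sqrt j)$. When $|Pu'|\ge\delta$, the conditional probability of (8) is consequently at most
$$\frac12+O\Big(\frac{\sqrt n}{\Lambda\sigma\delta}\Big)=\frac12+O\Big(\frac{n^{3/2}b^2}{K\varepsilon^3}\Big)\le\frac12+O(\varepsilon).$$
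Adding the exceptional probability $\varepsilon$ and the distance $\Delta$ bounds the success probability in the original experiment by $\frac12+O(\varepsilon)$. $\square$
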